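# Second-Order Necessary Conditions in Optimal Control: How Many Needles Does the Accessory Problem Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max accessory condition of Gilbert and Bernstein (Ref. 1) tests an extremal against relaxed variations spread over the whole time interval. We ask how much of this condition is visible to $N$ needle variations. The control sets are compact, and the dynamics are $C^2$ in the state, with integrable bounds, but only measurable in time. For $N$ above a threshold depending on the state dimension, $N$ needles reproduce, up to scale, the terminal first variation exactly and the terminal second variation within $O(N^{-2})$. Hence, a pair which is optimal only against $N$ needles satisfies the accessory condition within $O(N^{-2})$, without normality or convexity. The exponent is sharp. When the initial state is fixed, a fixed number of needles yields the exact condition in state dimension at most two, but not in dimension three.

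**Key Words.** Optimal control, second-order necessary conditions, accessory problem, needle variations, relaxed controls.

## 1. Introduction

Second-order supplements to the minimum principle have been obtained in two ways. The older one inserts finitely many needles into the control and leads to pointwise or multipoint inequalities (Refs. 2–4). The other, due to Warga (Ref. 5), moves toward a relaxed control and leads to an integral inequality.

Gilbert and Bernstein (Ref. 1) freed the integral inequality from normality by letting the multiplier depend on the critical direction. Their Theorem 6.3 applies it to ordinary minimizers, given convex velocity sets or normality. Their Theorem 6.4, which they describe as weaker, retains only the directions generated by ordinary controls. Ordinary minimizers were treated further by Warga (Ref. 6). For later integral and pointwise conditions, see Refs. 7 and 8.

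The usual passage is from the integral inequality to its pointwise consequences. We ask the reverse question. If a control cannot be improved by $N$ needles, how badly can it violate the integral inequality? We know of no earlier estimate.

General facts about quadratic forms on a simplex (Ref. 9) suggest an error of order $1/N$. Higher orders are known for the different problem of approximating controls on a time mesh (Refs. 10 and 11), under regularity in time and structural conditions. Under the assumptions of Ref. 1, neither the data nor the critical control has any regularity in time. Moreover, without normality, the linearized constraints must be met exactly and all multipliers must be handled at once.

Our objective is to show that the answer is nevertheless of order $1/N^2$. The problem is stated in Section 2. Section 3 contains the approximation theorem, the resulting necessary condition, and an example which shows that the exponent is sharp. In particular, the conclusions of Theorems 6.3 and 6.4 of Ref. 1 are equivalent. Section 4 treats a finite-dimensional problem which contains the main difficulty, and Section 5 completes the proofs. Section 6 shows that the error disappears for planar problems with fixed initial state.

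Section 4 borrows two devices. One is a monotone Riccati sequence, a discrete relative of the Riccati solutions of singular control (Ref. 12) and of Jacobi curves (Ref. 13). The other is the repeated thinning of a support, familiar in discrepancy theory (Ref. 14). Second-order optimality has also been used to bound supports in convex geometry (Ref. 15).

## 2. Statement of the Problem

Let $T=[t_1,t_2]$, let $X\subset\mathbb R^n$ be open, and let $U_0\subset\mathbb R^m$ be compact. Let $\hat U(\cdot)$ be a measurable set-valued map on $T$ whose values are nonempty closed subsets of $U_0$. Its measurable selections form the set $\mathcal U$ of ordinary controls. The measurable families of probability measures $\sigma(t)$ on $\hat U(t)$ form the set $\mathcal S\supset\mathcal U$ of relaxed controls. Vectors carry the Euclidean norm, and linear and bilinear maps carry the induced norms.

**Optimal Control Problem (OCP).** Find an absolutely continuous $x:T\to X$ and $u\in\mathcal U$ which minimize $\phi_0(x(t_1),x(t_2))$, subject to

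$$\phi_i(x(t_1),x(t_2))\le0,\quad i=1,\dots,j,\qquad \psi(x(t_1),x(t_2))=0\in\mathbb R^k, \tag{1}$$

$$\dot x(t)=f(t,x(t),u(t)),\quad\text{a.a. }t\in T. \tag{2}$$

The following assumption, which combines Assumptions 6.1 and 6.2 of Ref. 1, is in force throughout.

**Assumption 2.1.** The function $f$ is measurable in $t$, continuous in $(x,u)$, and $C^2$ in $x$. There is a positive integrable $\zeta$ such that $|f|,|f_x|,|f_{xx}|\le\zeta(t)$ on $T\times X\times U_0$. The functions $\phi_i$ and $\psi$ are $C^2$.

Fix a feasible pair $(\bar x,\bar u)$, and denote evaluation on it by a bar. Put

$$\Delta f(t,u)=f(t,\bar x(t),u)-\bar f(t),\qquad \Delta f_x(t,u)=f_x(t,\bar x(t),u)-\bar f_x(t).$$

Both are continuous in $u$, since the bound on $f_{xx}$ makes $f_x$ a uniform limit of difference quotients. A measure written in place of $u$ indicates an average.

A control $\sigma\in\mathcal S$ and an initial value $\eta(t_1)$ generate first and second variations by

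$$\dot\eta=\bar f_x\eta+\Delta f(t,\sigma(t)), \tag{3}$$

$$\dot\theta=\bar f_x\theta+\bar f_{xx}(\eta)^2+2\Delta f_x(t,\sigma(t))\eta,\qquad\theta(t_1)=0. \tag{4}$$

Write $[\eta]=(\eta(t_1),\eta(t_2))$. Let $I$ consist of $0$ and the indices of the active inequalities.

For $l=(l_0,\dots,l_j,l_\psi)$, let $\mathcal L=\sum l_i\phi_i+l_\psi^T\psi$. Let $\Omega$ be the compact set of unit vectors $l$ such that $l_i\ge0$ for $i\in I$, $l_i=0$ for the inactive inequalities, and some $p(\cdot)$ satisfies

$$\dot p=-\bar f_x^Tp,\qquad p(t_1)=-\bar{\mathcal L}_{x_1}^T,\qquad p(t_2)=\bar{\mathcal L}_{x_2}^T, \tag{5}$$

$$p(t)^T\Delta f(t,u)\ge0,\quad u\in\hat U(t),\ \text{a.a. }t\in T. \tag{6}$$

The set $\mathcal D^R$ of relaxed critical directions consists of the pairs $(\eta,\sigma)$ which satisfy (3) and

$$\bar\phi_i'[\eta]\le0,\quad i\in I,\qquad\bar\psi'[\eta]=0. \tag{7}$$

Its elements with $\sigma\in\mathcal U$ form the set $\mathcal D^+$. The accessory functional is

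$$J_2(\eta,\sigma,l)=\bar{\mathcal L}''([\eta])^2+\int_Tp^T\{\bar f_{xx}(\eta)^2+2\Delta f_x(t,\sigma(t))\eta\}\,dt. \tag{8}$$

By (4) and (5),

$$J_2(\eta,\sigma,l)=\bar{\mathcal L}''([\eta])^2+p(t_2)^T\theta(t_2). \tag{9}$$

The conclusion of Theorem 6.3 of Ref. 1 is

$$\max_{l\in\Omega}J_2(\eta,\sigma,l)\ge0 \tag{10}$$

on $\mathcal D^R$. The conclusion of Theorem 6.4 is (10) on $\mathcal D^+$.

**Definition 2.1.** A control $u\in\mathcal U$ is an *$N$-needle variation* if $u=\bar u$ outside a union of at most $N$ intervals. The pair $(\bar x,\bar u)$ is an *$N$-needle minimum* if, for some $\delta>0$, it is optimal among the feasible pairs such that $\max|x-\bar x|<\delta$ and $u$ is an $N$-needle variation whose intervals have total length less than $\delta$.

## 3. Necessary Conditions

We first state the approximation theorem and then draw its consequences. The longer proofs are deferred to Section 5. The integer $N_0$ depends only on $n$, and the constant $C$ only on $n$ and $\int_T\zeta\,dt$. Neither depends on the control sets, the endpoint constraints, or the variation being approximated.

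**Theorem 3.1.** Let $N\ge N_0$, and let $\sigma\in\mathcal S$, $\eta$, $\theta$ satisfy (3) and (4). Then, there exist $\tilde u\in\mathcal U$ and $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, there is a union $E_\varepsilon$ of at most $N$ intervals, with

$$\int_{E_\varepsilon}(1,\zeta)\,dt=\varepsilon\int_T(1,\zeta)\,dt, \tag{11}$$

such that the control $u_\varepsilon$, equal to $\tilde u$ on $E_\varepsilon$ and to $\bar u$ elsewhere, and the initial value $\varepsilon\eta(t_1)$ generate variations satisfying

$$[\eta_\varepsilon]=\varepsilon[\eta],\qquad|\theta_\varepsilon(t_2)-\varepsilon^2\theta(t_2)|\le C\varepsilon^2/N^2. \tag{12}$$

**Corollary 3.1.** Let $N\ge N_0$ and $\Omega\neq\emptyset$. Suppose that (10) holds for those elements of $\mathcal D^+$ whose control is an $N$-needle variation. Then, for each $(\eta,\sigma)\in\mathcal D^R$, there exists $l\in\Omega$ such that

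$$J_2(\eta,\sigma,l)\ge-C|p(t_2)|/N^2. \tag{13}$$

In particular, (10) holds on $\mathcal D^+$ if and only if it holds on $\mathcal D^R$.

**Proof.** By (12), $(\eta_\varepsilon,u_\varepsilon)\in\mathcal D^+$. Choose $l$ with $J_2(\eta_\varepsilon,u_\varepsilon,l)\ge0$, and use (9) and (12). For the last statement, let $N\to\infty$. ∎

The equivalence alone is elementary, since it also follows from Lemma 5.1. The rate in (13) is what requires Section 4. The same rate holds when the hypothesis concerns the nonlinear problem.

**Theorem 3.2.** Let $N\ge N_0$, and suppose that $(\bar x,\bar u)$ is an $N$-needle minimum. Then, for each $(\eta,\sigma)\in\mathcal D^R$, there exists $l\in\Omega$ which satisfies (13).

**Remark 3.1.** A solution of OCP is an $N$-needle minimum for every $N$. It therefore satisfies (10) on $\mathcal D^R$, without convexity or normality. We claim no novelty for this limiting case; compare Ref. 6.

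The factor $N^{-2}$ in Theorem 3.2 cannot be replaced by $o(N^{-2})$.

**Theorem 3.3.** There is a polynomial system with $n=3$, convex velocity sets, fixed initial state, and free final state, which has the following property. For each $N$, there are a polynomial cost and an $N$-needle minimum such that $\Omega$ has a single element $l$, with $l_0>0$, and some $(\eta,u)\in\mathcal D^+$ satisfies

$$J_2(\eta,u,l)=-\frac{|p(t_2)|}{48(N+1)^2}<0. \tag{14}$$

**Proof.** Let $T=\hat U(t)=[0,1]$, let $X$ be a ball about the origin, and consider

$$\dot x_1=u,\qquad\dot x_2=tx_1,\qquad\dot x_3=x_1^2,\qquad x(0)=0.$$

Take $(\bar x,\bar u)=0$, $\beta=1/[96(N+1)^2]$, and the cost

$$x_3(1)-2x_1(1)x_2(1)+(\tfrac13-\beta)x_1(1)^2=\int_0^1\big(x_1(t)-tx_1(1)\big)^2dt-\beta x_1(1)^2.$$

Suppose that $u$ vanishes outside $N$ intervals of total length less than $1/2$. Then, $x_1$ is constant on each of at most $N+1$ gaps, whose total length exceeds $1/2$. A gap of length $\ell$ contributes at least $x_1(1)^2\ell^3/12$ to the integral. By the convexity of $\ell^3$, the cost is nonnegative, so $(\bar x,\bar u)$ is an $N$-needle minimum.

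Condition (5) gives $p(t)=(0,0,l_0)=-l_\psi$, which determines $l$. For $u\equiv1$, the direction $\eta=(t,t^3/3,0)$ is critical, and $J_2=-2\beta l_0$. ∎

**Remark 3.2.** Theorem 3.1 cannot be proved by giving each cell of a mesh a fixed number of needles and matching cell by cell. On $[0,1]$, let

$$\dot x_1=u\cos2\pi Kt,\qquad\dot x_2=u\sin2\pi Kt,\qquad\dot x_3=x_1\dot x_2-x_2\dot x_1,$$

with $(\bar x,\bar u)=0$, $\eta(0)=0$, and $\tilde u=1$. On a bounded $X$, the bound $\zeta$ is independent of the integer $K$. The curve $(\eta_1,\eta_2)$ runs $K$ times around a circle of length $1/K$, and $\theta_3(1)$ is four times the total area.

Give each period $L$ needles, matched in length and first variation on that period. As $\varepsilon\to0$, each circle is replaced, after rescaling, by an $L$-gon of the same perimeter. The total loss of area is at least of order $1/(KL^2)$. For fixed $L$, this is of order $1/N$, where $N=KL$. To do better, one must move weight between periods.

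## 4. Sparsification of a Time-Ordered Quadratic Map

Let $a_1,\dots,a_M\in\mathbb R^n$ and $B_1,\dots,B_M\in\mathbb R^{n\times n}$ have norms at most one. For $w\in\mathbb R^M$, define

$$F(w)=\sum_iw_i^2B_ia_i+2\sum_{i<h}w_iw_hB_ha_i. \tag{15}$$

Let $\Lambda:\mathbb R^M\to\mathbb R^q$ be linear, and put $\kappa=(n+1)(n+q+3)$.

**Theorem 4.1.** Let $w^0\ge0$, $\mu=\sum w_i^0$, and let $\nu\ge8\kappa$ be an integer. Then, there exists $w\ge0$, with at most $\nu$ nonzero components, such that

$$\sum w_i=\mu,\qquad\Lambda w=\Lambda w^0,\qquad|F(w)-F(w^0)|\le2600\,n^2\kappa\,\mu^2/\nu^2. \tag{16}$$

The bound is independent of $M$, and no relation between consecutive data is assumed. The proof rests on the fact that a scalar form of this type cannot be very positive on closed loops.

**Lemma 4.1.** Let $r$ be a positive integer and $g=(n+1)r$. Let $a_i,b_i\in\mathbb R^n$, $i=1,\dots,g$, have norms at most one, and put

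$$K(v)=\sum_iv_i^2b_i^Ta_i+2\sum_{i<h}v_iv_hb_h^Ta_i. \tag{17}$$

Then, there exists $v\ne0$ such that $\sum v_ia_i=0$ and $K(v)\le\pi n^2|v|^2/r$.

**Proof.** We may assume that $K(v)>0$ whenever $v\ne0$ and $\sum v_ia_i=0$. For $(y_0,v)\in\mathbb R^n\times\mathbb R^g$, put $y_i=y_{i-1}+v_ia_i$ and

$$S_i=\gamma|y_0|^2+\sum_{h\le i}v_hb_h^T(y_{h-1}+y_h).$$

When $y_0=0$, we have $S_g=K(v)$. Thus, $S_g$ is positive definite on the subspace $y_0=y_g=0$. By compactness of the unit sphere, it is positive definite on the subspace $y_g=0$ for large $\gamma$. Fix such a $\gamma$.

Setting $v_h=0$ for $h>i$ shows that $S_i$, as a form in $(y_0,v_1,\dots,v_i)$, is positive definite on $y_i=0$. Hence, there are symmetric matrices $V_i$ such that

$$\min\{S_i:y_i=y\}=y^TV_iy,\qquad y\in\mathbb R^n.$$

The choice $v_i=0$ gives $V_i\le V_{i-1}$. Replacing $v_i$ by $v_i+\tau$ moves the endpoint from $y$ to $y+\tau a_i$ and adds $2\tau b_i^Ty+\tau^2b_i^Ta_i$ to $S_i$. The minimum changes by the same amount, so

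$$V_ia_i=b_i. \tag{18}$$

We have no bound on the $V_i$, so we pass to resolvents. With $\mathrm i=\sqrt{-1}$, define

$$R_i=(V_i+\mathrm iI_n)^{-1},\qquad c_i=b_i+\mathrm ia_i,\qquad\chi_i=\operatorname{tr}\arctan V_i.$$

By (18), $R_ic_i=a_i$. Since $R_i^T=R_i$ and $R_i-R_h=R_i(V_h-V_i)R_h$,

$$c_i^T(R_i-R_h)c_h=a_i^T(V_h-V_i)a_h=b_h^Ta_i-b_i^Ta_h.$$

For $i<h$, let $D=V_i-V_h\ge0$, $V=V_h+\tau D$, and $R=(V+\mathrm iI_n)^{-1}$. In terms of the Frobenius norm,

$$|dR/d\tau|=|RDR|\le|RD^{1/2}|_F\,|D^{1/2}R|_F=\operatorname{tr}\big(D(I_n+V^2)^{-1}\big)=\frac d{d\tau}\operatorname{tr}\arctan V.$$

Integrating over $[0,1]$ and using $|c_i|^2\le2$, we obtain

$$|b_h^Ta_i-b_i^Ta_h|\le2(\chi_i-\chi_h),\qquad i<h. \tag{19}$$

The numbers $\chi_i$ are nonincreasing and lie in an interval of length $\pi n$. Divide the indices into $r$ runs of length $n+1$. On one run, $\chi_i$ varies by at most $\pi n/r$. Choose $v\ne0$, supported on that run, with $\sum v_ia_i=0$. Subtracting $\sum_{i,h}v_iv_hb_h^Ta_i=0$ from (17) and using (19) gives

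$$K(v)=\sum_{i<h}v_iv_h(b_h^Ta_i-b_i^Ta_h)\le\frac{2\pi n}r\sum_{i<h}|v_i||v_h|\le\frac{\pi n^2}r|v|^2.\qquad∎$$

**Proof of Theorem 4.1.** By homogeneity, let $\mu=1$. Suppose that $w\ge0$ has sum one and $s\ge8\kappa$ nonzero components. We show that an eighth of them can be removed at a cost of order $s^{-2}$.

Let $A$ index the $\lceil s/2\rceil$ smallest nonzero components. Then, $w_i\le2/s$ on $A$. Put

$$r=\lfloor s/(8\kappa)\rfloor\ge s/(16\kappa),\qquad\lambda=4\pi n^2/(rs^2).$$

For $z$ supported on $A$, let $wz$ be the componentwise product, and let $G(z)=F(w+wz)-F(w)$. Let $z$ maximize

$$2\lambda|z|^2-\big(|G(z)|^2+\lambda^2s^2\big)^{1/2} \tag{20}$$

over $[-1,1]^A$, subject to

$$\sum z_i=0,\qquad\sum w_iz_i=0,\qquad\Lambda(wz)=0. \tag{21}$$

Comparison with the feasible point $0$ gives

$$|G(z)|\le3\lambda s\le192\pi n^2\kappa/s^2. \tag{22}$$

Let $A_0=\{i\in A:|z_i|<1\}$. Put

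$$\hat p=\big(|G(z)|^2+\lambda^2s^2\big)^{-1/2}G(z),\qquad b_i=B_i^T\hat p.$$

Then, $|b_i|\le1$, and $K=\hat p^TF$ has the form (17). Suppose that $v$ is supported on $A_0$ and satisfies (21) and $G'(z)v=0$. These are $n+q+2$ linear conditions. The point $z+\tau v$ is feasible for small $\tau$ of either sign, and

$$G(z+\tau v)=G(z)+\tau^2F(wv).$$

The second-order condition for a maximum of (20) therefore gives

$$K(wv)\ge2\lambda|v|^2. \tag{23}$$

Assume that $|A_0|\ge\kappa r$. Then, $A_0$ contains $n+q+3$ successive groups of $(n+1)r$ indices. On each group, Lemma 4.1 supplies a nonzero vector, which we write as $wv$, such that

$$\sum w_iv_ia_i=0,\qquad K(wv)\le\pi n^2|wv|^2/r\le\lambda|v|^2.$$

Vectors from different groups are orthogonal. Their cross terms in $K$ also vanish, because each contains the factor $\sum w_iv_ia_i$ of the earlier group. Hence, $K(wv)\le\lambda|v|^2$ on a subspace of dimension $n+q+3$. Some nonzero element of this subspace meets the $n+q+2$ conditions, which contradicts (23). Thus,

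$$|A_0|<\kappa r\le s/8\le|A|/4.$$

Let $m_\pm$ count the components of $z$ equal to $\pm1$. We have $m_++m_-=|A|-|A_0|$, and $\sum z_i=0$ gives $m_+\le m_-+|A_0|$. Hence, $m_-\ge|A|/4\ge s/8$. The vector $w+wz$ is therefore nonnegative and has at most $7s/8$ nonzero components. By (21), it has the same sum and the same image under $\Lambda$ as $w$.

Starting from $w^0$, repeat this step while $s>\nu$. By (22), the total change in $F$ is at most

$$192\pi n^2\kappa\,\nu^{-2}\sum_{h\ge0}(7/8)^{2h}<2600\,n^2\kappa/\nu^2.\qquad∎$$

## 5. Proofs for Section 3

We begin by writing the second variation as an iterated integral. Let $\dot Z=\bar f_xZ$, $Z(t_1)=I_n$, and define

$$a(t,u)=Z(t)^{-1}\Delta f(t,u),$$

$$\Psi(t)(y,y')=\int_t^{t_2}Z(t_2)Z(s)^{-1}\bar f_{xx}(s)\big(Z(s)y,Z(s)y'\big)\,ds,$$

$$B(t,u)y=Z(t_2)Z(t)^{-1}\Delta f_x(t,u)Z(t)y+\Psi(t)\big(a(t,u),y\big).$$

Both $a$ and $B$ vanish at $u=\bar u(t)$. By Gronwall's inequality, their norms are bounded by $\rho=c\zeta$, where $c$ depends only on $\int_T\zeta\,dt$. Put $\mu=\int_T\rho\,dt$.

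For a given control $\sigma$, abbreviate $a(t,\sigma(t))$ and $B(t,\sigma(t))$ by $a(t)$ and $B(t)$. For measurable $E\subset T$, put

$$Q(E)=2\iint_{s<t;\ s,t\in E}B(t)a(s)\,ds\,dt.$$

Let $\xi=\eta(t_1)$. Variation of constants, followed by an integration by parts in the term containing $\bar f_{xx}$, gives

$$\eta(t)=Z(t)\Big(\xi+\int_{t_1}^ta\,ds\Big),\qquad\theta(t_2)=\Psi(t_1)(\xi)^2+2\Big(\int_TB\,dt\Big)\xi+Q(T). \tag{24}$$

**Lemma 5.1.** Let $\sigma,\eta,\theta$ satisfy (3) and (4), and let $\delta>0$. Then, some $\tilde u\in\mathcal U$ generates variations with $[\tilde\eta]=[\eta]$ and $|\tilde\theta(t_2)-\theta(t_2)|\le\delta$.

**Proof.** Divide $T$ into $M$ intervals, on each of which $\rho$ has integral $\mu/M$. The sets $\{(a,B)(t,u):u\in\hat U(t)\}$ are compact, measurable in $t$, and integrably bounded. Their convex hulls contain $(a,B)(t,\sigma(t))$.

By the Lyapunov–Aumann theorem, such a set-valued map has the same integral as its convex hull. By Filippov's lemma, its selections are generated by ordinary controls (see Ref. 16, Chapter 8, for both). Hence, some $\tilde u$ gives the same integrals of $a$ and $B$ as $\sigma$ on each interval.

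In (24), only the contributions to $Q(T)$ with $s$ and $t$ in the same interval can then differ. The difference is at most $2\mu^2/M$. ∎

We also need a theorem of Stromquist and Woodall (Ref. 17): *given $q$ finite nonatomic measures on an interval and a number in $[0,1]$, some union of at most $q$ intervals carries exactly that fraction of each measure.*

**Proof of Theorem 3.1.** Take $\tilde u$ from Lemma 5.1 with $\delta=N^{-2}$, and let $a,B,Q$ refer to $\tilde u$. Step functions are dense in $L_1(\rho\,dt)$. Hence, there are a partition of $T$ into successive nondegenerate intervals $T_1,\dots,T_M$ and $a_i,B_i$ of norm at most one, such that

$$d(t)=|a(t)-\rho(t)a_i|+|B(t)-\rho(t)B_i|,\qquad t\in T_i,$$

satisfies $\int_Td\,dt\le\mu/N^2$.

For $E\subset T$, put $w_i(E)=\int_{E\cap T_i}\rho\,dt$. Replacing $a,B$ by $\rho a_i,\rho B_i$ turns $Q(E)$ into $F(w(E))$, with $F$ as in (15). Therefore,

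$$|Q(E)-F(w(E))|\le2\int_E\rho\,dt\int_Ed\,dt. \tag{25}$$

Let $g=(1,\rho,d,a,B)$, which has $q=n^2+n+3$ components. Put $w^0=w(T)$ and

$$\Lambda w=\sum_i(w_i/w_i^0)\int_{T_i}g\,dt.$$

For $N\ge8\kappa q$, apply Theorem 4.1 with $\nu=\lfloor N/q\rfloor$ to obtain $w$. Choose $\varepsilon_0>0$ so that $\varepsilon_0w\le w^0$.

Let $0<\varepsilon\le\varepsilon_0$. For each $i$ with $w_i>0$, apply the Stromquist–Woodall theorem on $T_i$ to the densities $1$, $\rho$, $\rho+d$, and $2\rho$ plus each component of $a$ and $B$. It gives a union of at most $q$ intervals on which the integral of $g$ is $\varepsilon(w_i/w_i^0)\int_{T_i}g\,dt$. The union $E_\varepsilon$ of these sets consists of at most $q\nu\le N$ intervals, and

$$\int_{E_\varepsilon}g\,dt=\varepsilon\Lambda w=\varepsilon\int_Tg\,dt,\qquad w(E_\varepsilon)=\varepsilon w. \tag{26}$$

Because $d$ is a component of $g$, the reweighting does not amplify the error in (25). Hence, (16), (25), and (26) give

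$$|Q(E_\varepsilon)-\varepsilon^2Q(T)|\le\varepsilon^2\mu^2\big(4/N^2+2600\,n^2\kappa/\nu^2\big).$$

Since $\nu\ge N/(2q)$, statements (11) and (12) follow from (24) and (26). ∎

The next lemma carries this result to the nonlinear problem. It is stated in a form which will also serve in Section 6.

**Lemma 5.2.** Let $(\eta,\sigma)\in\mathcal D^R$. Suppose that, along a sequence $\varepsilon\to0$, there are controls $u_\varepsilon\in\mathcal U$, equal to $\bar u$ outside unions $E_\varepsilon$ of at most $N'$ intervals, such that

$$\int_{E_\varepsilon}(1+\zeta)\,dt=O(\varepsilon),\qquad[\eta_\varepsilon]=\varepsilon[\eta],\qquad\varepsilon^{-2}\theta_\varepsilon(t_2)\to\theta^*.$$

If $(\bar x,\bar u)$ is an $N$-needle minimum with $N\ge N'+n(2n+1)$, then some $l\in\Omega$ satisfies

$$J_2(\eta,\sigma,l)\ge p(t_2)^T\big(\theta(t_2)-\theta^*\big). \tag{27}$$

**Proof.** *Step 1: Expansion.* Suppose that $u=\bar u$ outside a set $E$ with $\int_E\zeta\,dt=O(\varepsilon)$, and that $x(t_1)-\bar x(t_1)=O(\varepsilon)$. Let $\eta^u,\theta^u$ be the variations generated by $u$ and this initial difference. By Gronwall's inequality, the solution of (2) exists for small $\varepsilon$, and $h=x-\bar x$ is $O(\varepsilon)$. Moreover,

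$$\dot h=\bar f_xh+\tfrac12\bar f_{xx}(h)^2+\Delta f(t,u)+\Delta f_x(t,u)h+R,\qquad\int_T|R|\,dt=o(\varepsilon^2).$$

For the Taylor remainder of $f(t,\cdot,\bar u(t))$, the estimate follows from dominated convergence. The rest of $R$ is supported on $E$ and bounded by $\zeta|h|^2$. Two more applications of Gronwall's inequality give $h-\eta^u=O(\varepsilon^2)$ and then

$$x=\bar x+\eta^u+\tfrac12\theta^u+o(\varepsilon^2), \tag{28}$$

uniformly for fixed constants in the $O(\varepsilon)$ bounds.

*Step 2: Separation.* Pass to a summable subsequence of $\varepsilon$. The $\varepsilon$-neighborhood of $E_\varepsilon$ has length $O(\varepsilon)$. By the Borel–Cantelli lemma, almost every $\tau$ eventually lies outside these neighborhoods.

Choose a countable set $\mathcal V\subset\mathcal U$ whose values are dense in $\hat U(t)$ for almost all $t$ (Ref. 16, Chapter 8). Let $T_0$ consist of the interior points of $T$ which eventually lie outside the above neighborhoods and are Lebesgue points of $\zeta$ and of every $a(\cdot,v(\cdot))$, $v\in\mathcal V$. Let $Y$ be the convex cone generated by the vectors $a(\tau,v(\tau))$, $\tau\in T_0$, $v\in\mathcal V$.

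With $\Phi=((\phi_i)_{i\in I},\psi)$, define

$$\Gamma(\xi',y)=\tfrac12\bar\Phi''([\eta])^2+\tfrac12\bar\Phi_{x_2}\theta^*+\bar\Phi_{x_1}\xi'+\bar\Phi_{x_2}Z(t_2)(\xi'+y),$$

$$\mathcal C=\Gamma(\mathbb R^n\times Y)+(\mathbb R_+^I\times\{0\}).$$

The set $\mathcal C$ is convex. If $0\notin\operatorname{int}\mathcal C$, some unit vector $l$ is nonnegative on $\mathcal C$. Then, $l_i\ge0$ for $i\in I$. Extend $l$ by zeros, and put

$$p(t)^T=\bar{\mathcal L}_{x_2}Z(t_2)Z(t)^{-1}.$$

Varying $\xi'$ gives (5), and varying $y$ gives (6). By (9), the inequality $l^T\Gamma(0,0)\ge0$ is (27).

*Step 3: Exclusion of the interior case.* Suppose that $0\in\operatorname{int}\mathcal C$. Then, $\bar\psi'$ is onto, so $k\le2n$. There are $\beta>0$ and a simplex $\Sigma\subset\mathbb R^k$, with $0$ in its interior, such that $(-\beta,\dots,-\beta,s)\in\mathcal C$ for each vertex $s$. If $k=0$, $\Sigma$ is a point.

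By Carathéodory's theorem, each vertex requires at most $n$ generators of $Y$. Interpolating between the vertices gives affine functions $\xi'(s)$ and $\gamma_r(s)\ge0$ on $\Sigma$, $1\le r\le n(k+1)$, and data $\tau_r\in T_0$, $v_r\in\mathcal V$, with the following property. The vector

$$\Gamma_s=\Gamma\Big(\xi'(s),\sum_r\gamma_r(s)a(\tau_r,v_r(\tau_r))\Big)$$

has $\psi$-component $s$, and its other components are at most $-\beta$.

Choose $\gamma>\max_{r,s}\gamma_r(s)$. Modify $u_\varepsilon$ by using $v_r$ on

$$\big[\tau_r+\varepsilon^2r\gamma,\ \tau_r+\varepsilon^2(r\gamma+\gamma_r(s))\big].$$

For small $\varepsilon$, these intervals are disjoint from each other and from $E_\varepsilon$. The result is an $N$-needle variation. Start its trajectory at $\bar x(t_1)+\varepsilon\eta(t_1)+\varepsilon^2\xi'(s)$.

The integral of $\rho$ over the new intervals is $O(\varepsilon^2)$. By (24), the modifications therefore change the terminal second variation by $O(\varepsilon^3)$. The Lebesgue-point property and (28) give, uniformly on $\Sigma$,

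$$\Phi(x(t_1),x(t_2))=\bar\Phi+\varepsilon\bar\Phi'[\eta]+\varepsilon^2\Gamma_s+o(\varepsilon^2).$$

By (7), for small $\varepsilon$, the continuous map $s\mapsto s-\varepsilon^{-2}\psi(x(t_1),x(t_2))$ sends $\Sigma$ into itself. At a Brouwer fixed point, $\psi=0$ and $\phi_i<\bar\phi_i$ for all $i\in I$. The inactive inequalities still hold. This contradicts the assumption of an $N$-needle minimum. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1 with $N'=N-n(2n+1)$ in place of $N$. Along a sequence, $\varepsilon^{-2}\theta_\varepsilon(t_2)$ converges to a point $\theta^*$ within $C/N'^2$ of $\theta(t_2)$. Lemma 5.2 gives (13), after $N_0$ is increased so that $N'\ge N/2$ and Theorem 3.1 applies to $N'$, and $C$ is multiplied by four. ∎

## 6. Exact Conditions for Planar Problems

By Theorem 3.3, no fixed number of needles yields (10) when $n=3$, even if the initial state is fixed. This is the lowest dimension in which that happens.

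**Theorem 6.1.** There is an absolute constant $N_1$ with the following property. If $n\le2$ and $(\bar x,\bar u)$ is an $N_1$-needle minimum, then (10) holds for every $(\eta,\sigma)\in\mathcal D^R$ with $\eta(t_1)=0$. In particular, it holds on all of $\mathcal D^R$ if (1) includes a constraint $x(t_1)=x^0$.

**Proof.** Take $N_1\ge19$ so large that Theorem 3.2 applies for $n\le2$. Let $l$ be the multiplier which that theorem supplies. If $p(t_2)=0$, then (13) gives (10). Assume therefore that $p\ne0$. By Lemma 5.2, it suffices to produce, with nine needles, limits $\theta^*$ arbitrarily close to $\theta(t_2)$. By Lemma 5.1, we may assume that $\sigma=\tilde u\in\mathcal U$.

From (3), (5), and (7),

$$\int_Tp^T\Delta f(t,\tilde u(t))\,dt=\bar{\mathcal L}'[\eta]\le0.$$

The integrand equals $p(t_1)^Ta(t)$ and is nonnegative by (6), so it vanishes almost everywhere. Since $n\le2$, we can write $a(t)=\alpha(t)e$ with a fixed unit vector $e$. Put $b(t)=B(t)e$.

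*Step 1: Passage to finitely many points.* An integral in a finite-dimensional space lies in the convex cone generated by the values of its integrand on any set of full measure. Apply this to $(\rho,\alpha,b)$ on each interval of a fine partition. We obtain interior Lebesgue points $\tau_1<\dots<\tau_M$ and weights $w_i\ge0$. Put

$$\alpha_i=\alpha(\tau_i),\qquad b_i=b(\tau_i),\qquad y_0=0,\qquad y_i=\sum_{h\le i}w_h\alpha_h.$$

Then, $y_M=\int_T\alpha\,dt$. As in Lemma 5.1, $\theta(t_2)$ is approximated arbitrarily well by

$$P=\sum_iw_ib_i(y_{i-1}+y_i)=\sum_{\alpha_i\ne0}\frac{b_i}{\alpha_i}(y_i^2-y_{i-1}^2)+2\sum_{\alpha_i=0}w_iy_ib_i. \tag{29}$$

*Step 2: Reduction to nine points.* Call a run of consecutive indices an *excursion* if, for some $c>0$, it is a maximal run on which $y_i>c$, or a maximal run on which $y_i<-c$. Integration over $c$ shows that $(y_i^2)$ is a nonnegative combination of indicators of excursions.

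The first sum on the right of (29) is linear in $(y_i^2)$. Thus, $(P,y_M^2)\in\mathbb R^{n+1}$ is a nonnegative combination of vectors of two kinds:

1. one vector for each excursion;
2. the vectors $(y_ib_i,0)$ with $\alpha_i=0$ and $y_i\ne0$.

By Carathéodory's theorem, three of them suffice. For each retained vector of the second kind, add an excursion containing its index, with a small coefficient $\delta>0$. Let $(\varrho_i)$ be the resulting combination of at most three indicators, and put $y_i'=\operatorname{sign}(y_i)\sqrt{\varrho_i}$, $y_0'=0$.

The sequence $y'$ changes at no more than six indices. By the definition of an excursion, it changes only where $y$ does, and in the same direction. Hence, the weights $w_i'=(y_i'-y_{i-1}')/\alpha_i$, defined for $\alpha_i\ne0$, are nonnegative. At each retained index of the second kind, $y_i'$ is nonzero and has the sign of $y_i$. There we choose $w_i'\ge0$ to reproduce the retained term, and we set all remaining weights to zero.

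At most nine weights are nonzero. As $\delta\to0$, the new value $P'$ of (29) tends to $P$, and $y_M'\to y_M$. If $y_M=0$, then $y_M'=0$. Otherwise, multiply all weights by $y_M/y_M'$. In either case, we obtain $y_M'=y_M$ with $P'$ arbitrarily close to $P$.

*Step 3: Construction of the needles.* Use $\tilde u$ on the intervals $[\tau_i,\tau_i+\varepsilon w_i']$ with $w_i'>0$, and let $E_\varepsilon$ be their union. By the Lebesgue-point property,

$$\int_{E_\varepsilon}\alpha\,dt=\varepsilon y_M+o(\varepsilon),\qquad Q(E_\varepsilon)=\varepsilon^2P'+o(\varepsilon^2),\qquad\int_{E_\varepsilon}(1+\zeta)\,dt=O(\varepsilon).$$

If $w_i'\alpha_i\ne0$ for some $i$, the intermediate value theorem allows us to remove the first error by changing the length of that interval by $o(\varepsilon)$. If there is no such $i$, then $y_M=0$ and $P'=0$, and we take $E_\varepsilon=\emptyset$.

By (24), Lemma 5.2 applies with $N'=9$ and $\theta^*=P'$. Since $p(t_2)$ is bounded on $\Omega$ and $P'$ is arbitrarily close to $\theta(t_2)$, (10) follows. ∎
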